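# The Sharp Exponent of Gradient Explosion in Entropic Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Neural Optimal Transport (ENOT) learns a Schrödinger bridge by differentiating simulated trajectories. We determine how large these derivatives can be on a typical trajectory of the exact, continuous-time bridge. For every bridge in $\mathbb R^D$ with a Wiener prior and finite relative entropy $\mathcal L^*$, the expected logarithm of the Jacobian norm between times $1/4$ and $3/4$ is at most $2\sqrt{\min(D,\mathcal L^*)}$. We show that this bound is attained up to a polylogarithmic factor. The examples are randomly constructed Gaussian mixtures with exponentially many components. At their exact ENOT saddle point, the signal backpropagated to time zero has mean zero. Yet, with probability tending to one, its average over any batch of size at most $\exp(\sqrt D/\log^C D)$ has norm at least $\exp(\sqrt D/\log^C D)$.

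## 1 Introduction

Gushchin, Kolesov, Korotin, Vetrov and Burnaev [1] compute entropic transport plans by solving a saddle point problem over a potential and the drift of a diffusion. Their objective contains none of the large exponentials that destabilize earlier dual solvers, and its duality gaps control the error of the learned process. The drift, however, is trained by backpropagation through the simulation. This multiplies Jacobians along a trajectory, so exponentials can return in the gradient. We ask how far the stability of the objective extends to its gradient.

**Contributions.** We bound the typical Jacobian of every finite-entropy bridge, away from its endpoints, by $\exp(O(\sqrt D))$, uniformly in the regularization (§4.1). Our main result is a family of bridges whose Jacobian is at least $\exp(\sqrt D/\log^C D)$ with probability tending to one (§4.2). Thus the exponent $1/2$ is sharp. For this family, the same rate governs the continuous-time ENOT gradient signal at a point where both duality gaps vanish (§4.3).

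## 2 Background

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

### 2.1 Schrödinger Bridges

Let $W^\epsilon$ be the Wiener process with variance $\epsilon>0$ started from $\mathbb P_0$. The bridge $T^*$ minimizes $\mathrm{KL}(T\|W^\epsilon)$ among processes with marginals $\mathbb P_0,\mathbb P_1$ at times $0,1$. We assume throughout that the minimum $\mathcal L^*$ is finite. Then [2]
$$dX_t=f(X_t,t)\,dt+\sqrt\epsilon\,dW_t,\qquad f=\epsilon\nabla\log h,\qquad \mathcal L^*=\frac1{2\epsilon}\int_0^1\mathbb E|f(X_t,t)|^2dt,$$
where $h>0$ solves $\partial_th+\frac\epsilon2\nabla\!\cdot\!\nabla h=0$ for $0<t<1$. Given its endpoints, $X$ is a Brownian bridge, and
$$f(X_t,t)=\mathbb E[X_1-X_t\mid X_{[0,t]}]/(1-t).\tag{1}$$

**Jacobian.** The derivative of $X_t$ with respect to $X_s$, with the noise held fixed, solves $\partial_tJ_{s,t}=\nabla f(X_t,t)J_{s,t}$ with $J_{s,s}=I$.

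### 2.2 The ENOT Gradient

ENOT solves
$$\sup_\beta\inf_f\ \mathbb E\Big[\frac1{2\epsilon}\int_0^1|f(X_t,t)|^2dt-\beta(X_1)\Big]+\int\beta\,d\mathbb P_1 .$$
It simulates $N$ Euler steps and differentiates the expression in brackets. Take $N$ times the derivative with respect to the drift value at the first step. For $\epsilon=1$, its continuous-time form is
$$G=f(X_0,0)+\int_0^1J_{0,t}^{\top}\,\nabla f(X_t,t)^{\top}f(X_t,t)\,dt-J_{0,1}^{\top}\nabla\beta(X_1).\tag{2}$$
We call $G$ the *gradient signal*.

## 3 Related Work

**Derivatives of the flow.** The closest work is that of Mikulincer and Shenfeld [3] on bridges started from a point. For Gaussian mixtures whose centres have diameter $R$, they bound the derivative with respect to the noise by $\exp(O(R^2))$ on every path. This is $\exp(O(D))$ at our scale. For compactly supported isotropic log-concave targets, they obtain polylogarithmic moment bounds. Sensitivity near the boundary between two modes is studied in [4, 5, 6]. These results do not determine the growth on a typical path for general targets.

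**Lower bounds for diffusion samplers.** Xun and Price [7] prove that about $\sqrt D$ score queries are necessary for sampling. El Alaoui, Montanari and Sellke [8] use disorder chaos to rule out stable samplers for a spin glass. Neither result gives a growth rate for the Jacobian.

**Gradient estimators.** Chaos is a known obstacle to differentiating simulations [9], and exploding gradients have been suspected in diffusion samplers [10]. Alternative estimators are surveyed in [11].

## 4 The Sharp Growth Rate

We give the upper bound in §4.1, the matching example in §4.2, and the consequence for ENOT in §4.3. The proofs are in Appendices A and B.

### 4.1 An Upper Bound for All Bridges

**Theorem 4.1 (Upper bound).** For every bridge and $0<s<t<1$,
$$\int_s^t\mathbb E\|\nabla f(X_u,u)\|_{HS}^2\,du\le\min\Big\{\frac Ds+\frac D{1-t},\ \frac{2\mathcal L^*}{1-t}\Big\}.$$
In particular, $\mathbb E\log^+\|J_{1/4,3/4}\|\le2\sqrt{\min(D,\mathcal L^*)}$.

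**Relation to prior works.** This is a short consequence of the covariance identity of stochastic localization [12], used as in [13]. The new point is that it cannot be substantially improved.

### 4.2 A Matching Example

Let $U\in\mathbb R^D$ take finitely many values, and let $\xi$ be an independent standard Gaussian vector. The *mixture bridge* of $U$ is the bridge with $\epsilon=1$ between
$$\mathbb P_0=\mathrm{Law}\big(U+\sqrt{2/3}\,\xi\big),\qquad\mathbb P_1=\mathrm{Law}\big(2U+\sqrt{2/3}\,\xi\big).$$
Its ENOT problem has an exact saddle point (Appendix A).

**Theorem 4.2 (Lower bound).** There is an absolute constant $C$ with the following property. Put $\alpha_D=\sqrt D/\log^CD$. For all large $D$, there is a finitely supported $U\in\mathbb R^D$ with $|U|\le\sqrt D$ whose mixture bridge satisfies
$$\mathbb P\big(\|J_{0,1}\|\ge e^{3\alpha_D}\big)=1-o(1)\qquad(D\to\infty).$$

**Corollary 4.3 (Sharp exponent).** Fix $\epsilon>0$ and a budget $E$, and let $k=\min(D,E)$ be large. For an absolute constant $C'$,
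$$\frac{\sqrt k}{\log^{C'}k}\le\sup\ \mathbb E\log^+\|J_{1/4,3/4}\|\le2\sqrt k,$$
where the supremum is over bridges in $\mathbb R^D$ with $\mathcal L^*\le E$.

### 4.3 Gradients at Zero Duality Gap

**Theorem 4.4 (Gradient explosion).** Evaluate (2) at the saddle point of a mixture bridge. Then $\mathbb EG=0$, and the following hold.

1. For every mixture bridge and every $u\ge1$, $\ \mathbb P(|G|>e^{3u\sqrt D})\le5/u^2$.
2. The bridges in Theorem 4.2 can be chosen so that the average $\bar G_B$ of $B$ independent signals satisfies, uniformly in $B\ge1$,
$$\mathbb P\big(|\bar G_B|\ge e^{2\alpha_D}/B\big)=1-o(1).$$

**Relation to prior works.** The duality-gap theorem of [1] controls the law of the learned process. Theorem 4.4 shows that it has no general counterpart with polynomial bounds on the gradient signal, even when the gaps are zero.

## 5 The Mechanism

This section is an informal outline of Appendix B.

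A mixture bridge gradually reveals its centre through Gaussian noise. Our centre has many blocks, and some of them hide a word from a large random codebook. Each hidden word is found abruptly, as in the all-or-nothing phenomenon [14]. In suitable units, a discovery takes time of order one, and the total time is $\Lambda\approx\sqrt D$. About $\nu$ discoveries are in progress at once, where $\nu$ is polylogarithmic.

We couple every pair of words with a random sign of strength $g$, where
$$g^2\nu\ll1\ll g\nu .$$
The first inequality makes simultaneous discoveries almost independent, so the cavity method [15] gives their covariance.

The second inequality produces growth. A perturbation of one discovery reaches each of the other $\nu$ with strength $g$. Summed against the same signs, these contributions add up to $g\nu$ times the original perturbation. This is a dynamic version of the Onsager reaction [16]. The sum must return to zero when the discoveries end, and only a martingale can bring it back. The fluctuations of that martingale are bounded by the norm of the perturbation, so the norm must have grown. The argument repeats about $\Lambda$ times, up to logarithms.

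## 6 Discussion

**Potential impact.** A polynomial bound on ENOT's backpropagated signal requires assumptions beyond smooth marginals, a polynomially Lipschitz drift and small duality gaps. The result also gives a reason to change the estimator. For instance, the sticking-the-landing estimator vanishes at the exact optimum [17].

**Limitations.** The example is not explicit, has exponentially many components, and comes with a large exponent $C$. It makes no prediction for image data. We treat the exact drift in continuous time, and the signal (2) rather than the parameter gradient of a given architecture. We do not know whether a drift computed by a polynomial-size network can attain the same rate.

## A Extended Background: Mixture Bridges as Gaussian Channels

Let $V$ be finitely supported, and let $\theta_\tau=\tau V+B_\tau$ with $B$ an independent Brownian motion. Put $m_\tau=\mathbb E[V|\theta_\tau]$ and $A_\tau=\mathrm{Cov}(V|\theta_\tau)$. Then $A=\nabla_\theta m$, and $d\theta=m\,d\tau+d\widetilde W$ for a Brownian motion $\widetilde W$ in the filtration of $\theta$ [4].

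For $\Lambda>0$ and $-1<t<2$, set
$$\tau(t)=2\Lambda\frac{1+t}{2-t},\qquad X_t=\frac{2-t}{\sqrt{6\Lambda}}\,\theta_{\tau(t)},\qquad U=\sqrt{2\Lambda/3}\,V.$$
Given $U$, this is a standard Brownian bridge from $0$ at time $-1$ to $3U$ at time $2$. Its marginals at times $0,1$ are those of §4.2. With $p_t$ the heat kernel, its drift is $f=\nabla\log h$, where
$$h(x,t)=\mathbb E\big[p_{2-t}(x,3U)/p_3(0,3U)\big].$$

On a compact interval $[s,t]\subset(-1,2)$, the density of $X$ relative to Wiener measure is $h(X_t,t)/h(X_s,s)$. The logarithm of this density has the same expectation under all processes with the same two marginals. Hence $X$ is the Schrödinger bridge on each such interval.

On $[0,1]$, the potential $\beta^*=\log h(\cdot,1)$ is bounded above and has a quadratic lower bound, so it is admissible in [1]. The bridge is the tilt of Wiener measure by $e^{\beta^*(X_1)}$, normalized given $X_0$, and it has the correct terminal marginal. The pair is therefore a saddle point.

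If $z'=A_\tau z$ and $z(\Lambda)=e$, then
$$J_{0,t}\,e=\tfrac{2-t}2\,z(\tau(t)).\tag{3}$$
Itô's formula gives $df(X_t,t)=\nabla f\,dW_t$. Integrating $d(J_{0,t}^\top f)$ and using $\nabla\beta^*=f(\cdot,1)$ turns (2) into
$$G=-\int_0^1(\partial_tJ_{0,t})^\top dW_t.\tag{4}$$

## B Proofs

We construct $V$ in §B.1 and describe its posterior in §B.2 and §B.3. We prove growth in §B.4 and deduce the main results in §B.5.

**Conventions.** Let $\Lambda\to\infty$, and put $\lambda=\log\Lambda$, $\Delta=\lceil\lambda^3\rceil$ and $\nu=\lambda^{C_0}$. The symbols $\lesssim$ and $\tilde O$ hide powers of $\lambda$ whose exponents do not depend on $C_0$. We take $C_0$ so large that $\nu^{1/100}$ dominates all these factors.

A quantity is *negligible* if it is $O(\Lambda^{-k})$ for every $k$. An event holds *w.o.p.* if its complement has negligible probability. We may intersect polynomially many such events.

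Suppose an estimate holds w.o.p. at each time, uniformly in time. By Fubini's theorem and Markov's inequality, w.o.p. it then fails only on a set of times of negligible measure. All integrands below are polynomially bounded relative to the norm of the perturbation, so we ignore such sets in integrals.

Besides Chernoff and Hoeffding bounds, we use three standard inequalities.

* **Hypercontractivity** [18]. For independent uniform signs, Hilbert-valued coefficients and $q\ge2$,
$$\Big\|\sum_Ic_I\prod_{i\in I}Y_i\Big\|_{L^q}^2\le\sum_Iq^{|I|}|c_I|^2 .$$
The vector form follows from the scalar one because the noise operator is positive.
* **Matrix Hoeffding** [19]. For independent centred symmetric $d\times d$ matrices with $Z_i^2\preceq B_i^2$ and $B_i$ deterministic, $\mathbb P(\|\sum Z_i\|\ge u)\le2d\exp\big(-u^2/(8\|\sum B_i^2\|)\big)$.
* **Martingale tails.** For a continuous local martingale started at zero, $\mathbb P(|N_t|\ge u,\ [N]_t\le v)\le2e^{-u^2/(2v)}$.

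### B.1 The Construction

Set
$$g=\nu^{-19/20},\quad\kappa=g\sqrt\nu=\nu^{-9/20},\quad p_0=\nu^{-10},\quad\rho=\nu^{-22},\quad n=\lceil\Lambda\nu/\rho\rceil,\quad b=\lceil\Lambda/p_0^2\rceil .$$
The space $\mathbb R^{nb}$ is split into $n$ blocks of dimension $b$. The *cube* of a block is its set of unit vectors with entries $\pm b^{-1/2}$. A *label* is a pair $a=(\ell_a,v_a)$, with $\ell_a\in[0,\Lambda]$ and $v_a$ in the cube.

Independently in each block $j$, do the following.

1. Draw *false* labels from a Poisson process of intensity $(\rho/\Lambda)e^\ell d\ell\otimes\mathrm{Unif}(dv)$.
2. Draw $V_j$ uniformly from the cube.
3. With probability $\rho/(1+\rho)$, add a *true* label $(\ell,V_j)$, with $\ell$ uniform on $[0,\Lambda]$.

The *state* of a block is its true label, or $0$ if it has none. Let $\sigma_a$ be the indicator that $a$ is true.

For each pair of labels in different blocks, draw an independent sign $Y_{aa'}=Y_{a'a}$ with mean $g\sigma_a\sigma_{a'}$. Set $Y=0$ within a block and whenever an index is $0$.

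The *disorder* consists of the labels and the signs, with no indication of which labels are true. By Mecke's formula for Poisson processes, the states given the disorder have law proportional to
$$\prod_{a\text{ true}}e^{-\ell_a}\prod_{\{a,a'\}\text{ true}}(1+gY_{aa'}).$$
Our example will be the law of $V$ given a suitable disorder. Until §B.5, probabilities include the disorder. The quantities $m$, $A$, $\widetilde W$ refer to the filtration $\mathcal F_\tau$ generated by the disorder and $\theta_{[0,\tau]}$.

Choose $e$ measurably to maximize $|A_\Lambda e|$ among unit vectors supported in one block. Let $z(\Lambda)=e$ and $z'=Az$ afterwards, and put $z=0$ before time $\Lambda$. Since $A\succeq0$, the norm $|z|$ is nondecreasing.

**Proposition B.1.** With probability $1-o(1)$, $|z(3\Lambda/2)|\ge2^{\Lambda/(9\Delta)}$.

### B.2 A Product Approximation in a Short Window

Fix a window $[t_0,t_0+5\Delta]$ with $t_0\in\Lambda+\Delta\mathbb Z$ and $\Lambda-\Delta\le t_0\le3\Lambda/2$. Give it a grid of spacing $1/\lceil\lambda^2\rceil$.

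**Peeling.** Given labels $a_1,\dots,a_r$, define the log-weight of a label $a$ in block $j$ by
$$L_a(\tau,r)=-\ell_a+v_a\cdot\theta_\tau-\sum_{i\in\text{block }j}\log\cosh\frac{\theta_{\tau,i}}{\sqrt b}+\sum_{k\le r}\log(1+gY_{aa_k}).$$
Start with $r=0$. While some remaining block has a label with $L_a(t_0,r)\ge\lambda^2$, take the first such label as $a_{r+1}$, remove its block, and increase $r$.

Let $\mathcal U$ be the final set of remaining blocks, and write $L_a(\tau)$ for the log-weights at the final $r$. The procedure is $\mathcal F_{t_0}$-measurable. Let $\Omega$ be the event that all peeled labels are true.

We use two descriptions of this procedure.

*Independent blocks.* Give each block $n$ independent arrays of signs in advance, with mean $g$ at its true label and mean zero elsewhere. Use the $k$-th array in place of $Y_{\cdot\,a_k}$. Each step reads only new signs, so this can be coupled with the actual procedure until a false label is peeled. For fixed $r$, the blocks are now independent. Estimates that hold w.o.p. for each $r\le n$ also hold at the final $r$.

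Write $L_a=-\ell_a+\Xi_a$, and fix $\tau$ and $r$. For a false label, $e^{\Xi_a}$ has mean one given $\theta$. Hence, given $\theta$ and the data of the true label,
$$\text{the false log-weights in a block are Poisson with intensity at most }(\rho/\Lambda)e^{-u}du,\tag{5}$$
and their expected total weight $\sum e^{L_a}$ is $\rho$. So w.o.p. no false log-weight reaches $\lambda^2$ at a grid time. In particular, $\Omega$ holds w.o.p.

*Conditional law.* Let $\mathcal G_\tau$ record the labels, $\theta_{[0,\tau]}$ and the signs read during peeling. Given $\mathcal G_\tau$ and $\Omega$, Bayes' rule makes the states in $\mathcal U$ independent, with laws
$$\mu_j(0)\propto1,\qquad\mu_j(a)\propto e^{L_a(\tau)}.$$
Given the states as well, the signs within $\mathcal U$ have their original law.

**Motion of the weights.** Given state $0$, block $j$ has posterior mean $m^0_j=(b^{-1/2}\tanh(\theta_i/\sqrt b))_i$ and covariance at most $I/b$. Always $|m_j^0|\le1$. W.o.p. $|m_j^0|=O(\sqrt{\Lambda/b})=O(p_0)$ at all times up to $4\Lambda$. By Itô's formula,
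$$dL_a=(v_a-m_j^0)\cdot d\theta-\tfrac12(1-|m_j^0|^2)\,d\tau.\tag{6}$$
The drift and diffusion coefficients are bounded by absolute constants. For a true label, $\ell_a$ is uniform and independent of $\Xi_a$. Therefore, for $d\ge0$,
$$\mathbb P\big(\text{block }j\text{ has a true label with }L_a(t_0,r)<\lambda^2,\ L_a(\tau,r)\ge-d\big)\le\frac\rho\Lambda\,(d+O(\Delta)).\tag{7}$$

For labels in $\mathcal U$, put
$$p_a=\frac{e^{L_a}}{1+e^{L_a}},\qquad w_a=p_a(1-p_a).$$
The *entry time* $s_a$ is the first grid time at which $e^{L_a}\ge p_0$. Let $H_\tau=\{a:s_a\le\tau\}$ and $H=H_{t_0+5\Delta}$. Call the window *simple* if no two labels of $H$ share a block.

**Lemma B.2 (Labels in a window).** The window fails to be simple with probability $\tilde O(1/(\Lambda\nu))$. For each fixed $\tau$ in the window, the following hold w.o.p.

* **(a)** For each fixed $u\in[p_0,1]$, $\sum_{a\text{ in }\mathcal U}\min(e^{L_a},u)^2\lesssim\nu u$. Also $|H|\lesssim\nu/p_0$.
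* **(b)** The labels in $\mathcal U$ outside $H_\tau$ have weight at most $3p_0$ each, and total weight $\tilde O(p_0)$ in each block. Every $a\in H$ has $L_a(t_0)\ge-2\Delta^2$. If $s_a>t_0$, then $w_a(s_a)\le3p_0$.
* **(c)** If $s_a\le\tau-\Delta$, then $w_a(\tau)$ is negligible.
* **(d)** At least $\nu$ labels of $H_\tau$ have $w_a(\tau)\ge1/6$.

*Proof.* If block $j$ is never removed, the final $r$ equals the one obtained by ignoring $j$. That value is independent of block $j$. By (5), (7) and a union bound over the grid, the block contributes two labels to $H$ with probability $\tilde O((\rho/(\Lambda p_0))^2)$. Summing over $j$ proves the first claim.

(a) Divide the summands by $u^2$, so that they lie in $[0,1]$. By (5), the false labels contribute mean $O(\nu/u)$. By (7), the true labels with $L_a(t_0,r)<\lambda^2$ contribute mean $\tilde O(\nu)$. Apply Chernoff bounds. Taking $u=p_0$ at each grid time bounds $|H|$.

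(b) By (6), w.o.p. a true log-weight changes by at most $1$ during the time $\lambda^{-2}$ before $\tau$, and by at most $\Delta^2$ since $t_0$. Weighting a false label by $e^{\Xi_a(\tau,r)}$ gives $(v_a,\theta_{[0,\tau]})$ the law it has for a true label. So the false labels violating these increment bounds have negligible expected total weight.

It follows that w.o.p. all labels of weight at least $p_0$ obey the increment bounds. Applying this at $\tau$ and at the grid times gives the three statements about individual labels. The false weights below $3p_0$ in one block form a Poisson sum of mean at most $\rho$. A Chernoff bound gives the statement about total weight.

(c) There are at most $e^\Lambda$ false labels per block in expectation, and $b\gg\Lambda$. So w.o.p. all of them satisfy $v_a\cdot V_j\le1/4$. Condition on the states and on $V$. The drift in (6) is then at least $1/3$ for true labels and at most $-1/5$ for false ones. At entry, a true log-weight is at least $\log p_0$ and a false one is at most $\lambda^2$. The martingale fluctuations are $O(\lambda\sqrt\Delta)=o(\Delta)$ w.o.p. Thus $|L_a(\tau)|\ge\Delta/10$.

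(d) W.o.p. there are at most $2\Lambda\nu$ true labels, so we may assume $r\le2\Lambda\nu$. For a true label, w.o.p. $v_a\cdot\theta_\tau=\tau+o(\Lambda)$, and the $\log\cosh$ sum is $\tau/2+o(\Lambda)$. The sign sum is $O(g^2r+\lambda g\sqrt r)=o(\Lambda)$. Hence $\Xi_a\in[1,\Lambda-1]$ w.o.p.

The expected number of true labels with $|L_a(\tau,r)|\le1$ is therefore $(2+o(1))\nu$, and w.o.p. there are at least $\nu$. None of them has been peeled. Indeed, for $r'\le r$, the reciprocal likelihood ratio $\exp(L_a(t_0,r')-L_a(\tau,r))$ has mean one, so a drop by $\lambda^2-1$ has negligible probability. By (b), these labels lie in $H_\tau$. ∎

### B.3 The Posterior Covariance

Fix $\tau$ in the window and work conditionally on $\Omega$. For $\mathcal V\subseteq\mathcal U$, consider the posterior of the states in $\mathcal V$ given $\mathcal G_\tau$ and the signs within $\mathcal V$:
$$\frac1{Z_{\mathcal V}}\prod_{j\in\mathcal V}\mu_j(c_j)\prod_{j<l\text{ in }\mathcal V}(1+gY_{c_jc_l}).$$
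Write $\langle\cdot\rangle_{\mathcal V}$ for the average over independent samples from it. For two samples, let $R$ be the number of blocks in which they have the same nonzero state.

**Lemma B.3 (Overlap).** There are an absolute constant $c>0$ and $R_0=O(\nu\Delta)$ such that, w.o.p., $\langle e^{cR}1_{R\ge R_0}\rangle_{\mathcal V}\le1$ whenever $|\mathcal U\setminus\mathcal V|\le4$.

*Proof.* Fix the omitted blocks. Under the overall law, one posterior sample may be replaced by the true states. Let $R_0$ be a large multiple of $\nu\Delta$, fix $k\ge R_0$, and put $d=k/(16\nu)$. Each of the following fails with probability at most $e^{-c'k}$.

* Fewer than $k/2$ true labels in $\mathcal U$ have $\mu_j(a)\ge e^{-d}$. For fixed $r$, the mean count in (7) is at most $k/8$, so a Chernoff bound and a union bound over $r$ apply.
* Every set of $k$ true labels satisfies $\sum_{\rm pairs}Y_{aa'}\le gk^2+O(k^{3/2}\sqrt\lambda)$. This is Hoeffding's inequality with a union bound over at most $n^k$ sets.
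* $Z_{\mathcal V}\ge e^{-k}$. This holds because $Z_{\mathcal V}$ is the density of the signs relative to uniform signs.

Consider the unnormalized mass of the configurations having overlap $k$ with the truth. Average it over all signs other than those between two true labels. On the first two events, this average is at most
$$n^k\exp\big(-dk/2+g^2k^2+O(gk^{3/2}\sqrt\lambda)\big)\le e^{-3k}.$$
Here we used $2g\sqrt{k\lambda}\le g^2k+\lambda$, $g^2\nu\to0$ and $k/\nu\gg\lambda$.

Markov's inequality and the third event give $\mathbb E\langle1_{R=k}\rangle\le e^{-c''k}$. Sum against $e^{ck}$ with $c=c''/2$, and apply Markov's inequality again. ∎

Let $\phi$ be a $\mathcal G_\tau$-measurable, Hilbert-valued function of the state of block $j$. Define
$$\hat\phi(a)=\mu_j(a)\big(\phi(a)-\mathbb E_{\mu_j}\phi\big),\qquad\|\hat\phi\|^2=\sum_{a\ne0}|\hat\phi(a)|^2 .$$

**Lemma B.4 (Two blocks).** Let $\phi,\psi$ be such functions for distinct blocks $j,l\in\mathcal U$. Under $\langle\cdot\rangle_{\mathcal U}$, w.o.p.,
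$$|\langle\phi\rangle-\mathbb E_{\mu_j}\phi|\lesssim\kappa\|\hat\phi\|,\qquad\|\mathrm{Cov}(\phi,\psi)\|_{HS}\lesssim g\|\hat\phi\|\|\hat\psi\|,$$
$$\Big\|\mathrm{Cov}(\phi,\psi)-g\sum_{a,a'}Y_{aa'}\,\hat\phi(a)\otimes\hat\psi(a')\Big\|_{HS}\lesssim\kappa^3\|\hat\phi\|\|\hat\psi\|.$$

*Proof.* We first work in any $\mathcal V\ni j,l$ that omits at most two blocks of $\mathcal U$. Centre $\phi$ and $\psi$ under $\mu_j$ and $\mu_l$.

**Part 1: the cavity expansion.** Condition on $\mathcal G_\tau$ and on the signs within $\mathcal V\setminus\{j,l\}$. Write $\langle\cdot\rangle_-$ for the posterior on that set. Define
$$P_a=\prod_{i\in\mathcal V\setminus\{j,l\}}(1+gY_{ac_i}),\qquad Q_a=\langle P_a\rangle_--1,\qquad\Theta=\sum_{x,x'}\mathrm{Cov}_-(\sigma_x,\sigma_{x'})^2,$$
where $x,x'$ range over the labels in $\mathcal V\setminus\{j,l\}$. The states $(a,a')$ of blocks $j,l$ have unnormalized posterior weight $\mu_j(a)\mu_l(a')$ times
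$$(1+gY_{aa'})\langle P_aP_{a'}\rangle_-=(1+Q_a)(1+Q_{a'})+gY_{aa'}+E_{aa'},$$
where
$$E_{aa'}=\mathrm{Cov}_-(P_a,P_{a'})+gY_{aa'}\big(\langle P_aP_{a'}\rangle_--1\big).$$
Both $Q$ and $E$ vanish if an index is $0$.

For now, give the unconditioned signs the uniform law. Expand in monomials of these signs. Different $Q_a$ use disjoint sets of monomials, and so do different $E_{aa'}$.

Take $q=\lambda^2$ and $\gamma=qg^2$. By Lemma B.3, the right side of the hypercontractive inequality has the following values.

* For $Q_a$ it is $\langle(1+\gamma)^R-1\rangle_-\lesssim\kappa^2$.
* For $\langle P_aP_{a'}\rangle_--1$ it is $\langle(1+\gamma)^{2R}-1\rangle_-\lesssim\kappa^2$.
* For $\mathrm{Cov}_-(P_a,P_{a'})$ it is
$$\sum_{I,I'\neq\emptyset}\gamma^{|I|+|I'|}\,\mathrm{Cov}_-(\sigma_I,\sigma_{I'})^2\lesssim g^4\Theta+\kappa^6,\qquad\sigma_I=\prod_{x\in I}\sigma_x .$$

In the last bound, the terms with $|I|=i$ and $|I'|=i'$ sum to at most $\langle\binom Ri\binom R{i'}\rangle_-+\langle\binom Ri\rangle_-\langle\binom R{i'}\rangle_-$. We used this for $i+i'\ge3$. For $i=i'=1$ it gives $\Theta\lesssim\nu^2$.

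**Part 2: normalization.** Put $\delta=g^2\sqrt\Theta+\kappa^3$, and note that $g\kappa\le\kappa^3$. Define
$$\alpha_\phi=\sum_a\mu_j(a)\phi(a)(1+Q_a),\qquad\omega_{\phi\psi}=\sum_{a,a'}\mu_j(a)\mu_l(a')\,\phi(a)\otimes\psi(a')\,(gY_{aa'}+E_{aa'}).$$
Use the same notation for $\psi$ and for the constant function $1$ in either block.

By hypercontractivity and Markov's inequality, w.o.p. $|\alpha_\phi|\lesssim\kappa\|\hat\phi\|$ and $\alpha_1=1+\tilde O(\kappa)$. The two parts of $\omega_{\phi\psi}$ are $\tilde O(g)\|\hat\phi\|\|\hat\psi\|$ and $\tilde O(\delta)\|\hat\phi\|\|\hat\psi\|$. If a function is replaced by $1$, the bounds on $\omega$ hold with its norm replaced by $1$.

Let $N_{\phi\psi}=\alpha_\phi\otimes\alpha_\psi+\omega_{\phi\psi}$. The actual law of the signs has density $N_{11}$, whose $L^2$ norm is $1+o(1)$. By Cauchy–Schwarz, the estimates also hold w.o.p. under that law. Now
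$$\langle\phi\rangle=\frac{N_{\phi1}}{N_{11}},\qquad\mathrm{Cov}(\phi,\psi)=\frac{N_{\phi\psi}N_{11}-N_{\phi1}\otimes N_{1\psi}}{N_{11}^2}.$$
The terms with four factors $\alpha$ cancel. This proves the lemma in $\mathcal V$, with $g+\delta$ in place of $g$ in the second bound and $\delta$ in place of $\kappa^3$ in the third.

**Part 3: improving $\Theta$.** The bound $\Theta\lesssim\nu^2$ gives $g+\delta\lesssim\kappa^2$. Apply this result in $\mathcal V=\mathcal U\setminus\{j,l\}$ to every pair of blocks, with $\phi_i=(\sigma_x)_{x\text{ in block }i}$. By Lemma B.2(a),
$$\sum_i\|\hat\phi_i\|^2\le4\sum_i\sum_{x\ne0}\mu_i(x)^2\lesssim\nu .$$
The covariances within single blocks contribute $O(\langle R\rangle)\lesssim\nu$ to $\Theta$. So for $\mathcal U\setminus\{j,l\}$ we obtain $\Theta\lesssim\nu+\kappa^4\nu^2\lesssim\nu$. Repeating Parts 1 and 2 with $\mathcal V=\mathcal U$ now gives $\delta\lesssim\kappa^3\le g$. ∎

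Let $\mathcal P=\{a:t_0<s_a\le t_0+3\Delta\}$ and $\eta=\nu^{-7/20}$.

**Lemma B.5 (Reduced form).** For fixed $\tau$, the following hold w.o.p. if the window is simple.

* **(a)** We have $v_a\cdot m=p_a+\tilde O(\kappa)$ for $a\in H_\tau$. Moreover,
$$\Big\|A-\sum_{a,a'\in H_\tau}K_{aa'}v_av_{a'}^\top\Big\|\le\nu^{-3},$$
where $K_{aa}=w_a(1+\tilde O(\kappa))$ and $K_{aa'}=w_aw_{a'}(gY_{aa'}+\tilde O(\kappa^3))$ for $a\neq a'$.
* **(b)** The off-diagonal part of $K$ has operator norm $\tilde O(\eta)$.
* **(c)** For distinct $a',a''\in H$, $\ \big|\sum_{a\in\mathcal P\cap H_\tau}w_a^2Y_{aa'}Y_{aa''}\big|\lesssim\sqrt\nu$.

*Proof.* (a) The posterior probability of $\Omega^c$ is negligible w.o.p. We may therefore compute $m$ and $A$ given $\Omega$, which makes the peeled blocks deterministic. In $\mathcal U$, the posterior mean of $V$ given the states is
$$m^0+\sum_{a\in H_\tau}\sigma_av_a+\sum_j\phi_j,\qquad\phi_j=\sum_{a\text{ in block }j,\ a\notin H_\tau}\sigma_av_a-m_j^0\,1_{\{c_j\ne0\}} .$$
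Its covariance differs from $A$ by at most $1/b$ in operator norm.

For $a\in H_\tau$, Lemma B.2(b) gives $\mu_j(a)=p_a(1+\tilde O(p_0))$. On nonzero states, $\hat\sigma_a$ therefore equals $w_a1_{\{a\}}$ up to an $\ell^1$ error $\tilde O(p_0p_a)$. By Lemma B.4, the covariance of $(\sigma_a)_{a\in H_\tau}$ has the stated form $K$, up to two errors. These are $\tilde O(p_0)$ on the diagonal and $\tilde O(p_0p_ap_{a'})$ off it. Together they have operator norm $\tilde O(\nu p_0)$.

Lemma B.2(a,b) also gives $\sum_j\|\hat\phi_j\|^2\lesssim\nu p_0$. By Lemma B.4, the labels outside $H_\tau$ have posterior mass $\tilde O(p_0)$ in each block. Hence the diagonal blocks of $\mathrm{Cov}(\sum\phi_j)$ are $\tilde O(p_0)$, and the remaining part has Hilbert–Schmidt norm $\tilde O(\nu p_0)$.

Since $\|K\|\lesssim\nu$, Cauchy–Schwarz bounds the cross-covariance by $\tilde O(\nu\sqrt{p_0})=\tilde O(\nu^{-4})$. The estimate on $m$ follows from the first bound of Lemma B.4.

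(b, c) Condition on $\mathcal G_{t_0+5\Delta}$, on $\Omega$ and on the states. The sets and weights are then fixed, and the relevant signs are independent with means at most $g$. Also $\sum w_a^2\lesssim\nu$.

Matrix Hoeffding gives $\|(w_aw_{a'}Y_{aa'})\|\lesssim\sqrt\nu+g\nu\lesssim\sqrt\nu$. The error entries of $K$ have Hilbert–Schmidt norm $\tilde O(\kappa^3\nu)=\tilde O(\eta)$, which proves (b). Scalar Hoeffding gives (c). ∎

### B.4 Motion Forces Growth

**Lemma B.6.** Fix $t\in[t_0+\Delta,t_0+2\Delta]$ and put $M=|z(t_0+5\Delta)|$. W.o.p., if the window is simple,
$$|A_tz(t)|\lesssim\nu^{-1/40}M.$$

*Proof.* For $a\in H_\tau$, set $y_a=v_a\cdot z$ and $x_a=w_ay_a$. The vectors $v_a$ are orthonormal, so $\|y\|_2\le M$.

**Part 1: equations of motion.** By Lemma B.5,
$$y_a'=K_{aa}y_a+\zeta_a,\qquad\|\zeta\|_2\lesssim\eta M.\tag{8}$$
By (6), $L_a$ has drift $p_a-\frac12+\tilde O(\kappa)$ and variance rate $1+O(p_0)$ in the filtration $\mathcal F$. As a function of $L$, the first two derivatives of $w$ are $w(1-2p)$ and $w(1-6w)$. Thus $w_a$ has drift $-w_a^2+\tilde O(\kappa w_a)$.

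In $x_a=w_ay_a$, this cancels the leading diagonal term of (8). We obtain
$$dx_a=(1-2p_a)\,x_a\,(v_a-m_j^0)\cdot d\widetilde W+d_a\,d\tau,\qquad\|d\|_2\lesssim\eta M.\tag{9}$$
Using the entries of $K$ gives the finer description
$$\sum_{a\in H_\tau}\Big|d_a-gw_a^2\sum_{a'\in H_\tau}Y_{aa'}x_{a'}\Big|\lesssim(\kappa^3\nu+\kappa)\|x\|_1+\nu^{-2}M\lesssim\eta\|x\|_1+\nu^{-2}M.\tag{10}$$

The martingales in (9) belong to different blocks. Any combination of them with predictable coefficients in $[-1,1]$ therefore has quadratic variation $O(\Delta M^2)$ over the window. Since $1\le M\le e^{n\Lambda}$, we can take a union bound over the dyadic values of $M$. It follows that
$$\text{each such combination is }\tilde O(M),\text{ except with probability }e^{-\Delta^3}.\tag{11}$$

**Part 2: $x$ is nearly sparse.** Fix $s$ with $\max(t_0,\Lambda)\le s\le t_0+4\Delta$. Choose an $\mathcal F_s$-measurable $\beta\in\mathbb R^{H_s}$ that maximizes $\beta\cdot x(s)$ subject to $\|\beta\|_\infty\le1$ and $\|\beta\|_2\le\nu^{1/3}$.

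By Lemma B.2(c), $\beta\cdot x(s+\Delta)$ is negligible relative to $M$. Equations (9) and (11) then give $\beta\cdot x(s)\lesssim M+\nu^{1/3}\eta M\lesssim M$. By duality,
$$x(s)=x^{(1)}+x^{(2)},\qquad\|x^{(1)}\|_1\lesssim M,\qquad\|x^{(2)}\|_2\lesssim\nu^{-1/3}M.\tag{12}$$

Apply Lemma B.2(a) with $u=\nu^{-1/3}$. There are $\tilde O(\nu^{4/3})$ labels with $w_a\ge u$, and the others satisfy $\sum w_a^2\lesssim\nu^{2/3}$. Use (12) on the first group and Cauchy–Schwarz on the second. This yields
$$\|x(s)\|_1\lesssim\nu^{1/3}M.\tag{13}$$

**Part 3: the reaction.** By (5), the $\mathcal F_{t_0}$-measurable list of labels in $\mathcal U$ with $L_a(t_0)\ge-2\Delta^2$ has size at most $e^{3\Delta^2}$ w.o.p. By Lemma B.2(b), it contains $H$.

For each $a^*$ on this list, multiply (9) by $Y_{aa^*}$, integrate from $s_a$ to $t_0+4\Delta$, and sum over $a\in\mathcal P$. The terms other than the drift are bounded as follows.

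* The martingale is $\tilde O(M)$ by (11), simultaneously for all $a^*$ on the list.
* The terminal values are negligible relative to $M$, by Lemma B.2(c).
* The entry values total $\tilde O(p_0\sqrt{|H|})M\lesssim M$. This follows from Lemma B.2(a,b) and Cauchy–Schwarz at each grid time.
* The jump of $z$ at time $\Lambda$ affects one block and contributes at most $M$.

Now let $a^*\in H$. By (10), (13) and Lemma B.5(c), the drift at time $\tau$ equals
$$g\,\Gamma(\tau)\,x_{a^*}(\tau)\,1_{\{\tau\ge s_{a^*}\}}+\tilde O\big((\eta+g\sqrt\nu)\nu^{1/3}M+M\big),\qquad\Gamma(\tau)=\sum_{a\in\mathcal P\cap H_\tau,\ a\ne a^*}w_a^2 .$$
The error is $\tilde O(M)$. Hence, for every $a^*\in H_t$,
$$g\,\Big|\int_{s_{a^*}}^{t_0+4\Delta}\Gamma(\tau)\,x_{a^*}(\tau)\,d\tau\Big|\lesssim M.\tag{14}$$

**Part 4: the integral does not cancel.** We claim that
$$\|x(t)\|_\infty\lesssim M/(g\nu)=\nu^{-1/20}M.\tag{15}$$
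Only labels with $|y_{a^*}(t)|\ge\nu^{-1/4}M$ need attention. By symmetry, assume $y_{a^*}(t)>0$.

In (8) we have $K_{a^*a^*}\ge0$ and $\int|\zeta_{a^*}|\lesssim\eta M$. Therefore $y_{a^*}\ge y_{a^*}(t)/2$ after time $t$. Before $t$ we have $y_{a^*}\ge-\tilde O(\eta)M$, since a more negative value would have stayed negative. As $0\le\Gamma\lesssim\nu$, the negative part of the integrand contributes $\tilde O(g\nu\eta M)\lesssim M$ to (14).

On $[t,t+\lambda^{-2}]$, the log-weight $L_{a^*}$ moves by at most $1$ w.o.p. So $x_{a^*}\ge x_{a^*}(t)/6$ there. On the same interval, Lemma B.2(d) supplies $\nu$ labels with $w_a\ge1/6$. By Lemma B.2(c) they entered after $t_0$, so they lie in $\mathcal P$. Thus $\Gamma\ge(\nu-1)/36$, and (14) implies (15).

Combining (12) and (15) gives
$$\|x(t)\|_2^2\le\|x\|_\infty\|x^{(1)}\|_1+\|x\|_2\|x^{(2)}\|_2\lesssim\nu^{-1/20}M^2 .$$
Finally, $|A_tz(t)|\lesssim\|x(t)\|_2+\eta M$ by Lemma B.5. ∎

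*Proof of Proposition B.1.* By Lemma B.2, all windows are simple with probability $1-\tilde O(1/\nu)$. On that event, Lemma B.6 gives w.o.p.
$$|A_tz(t)|\lesssim\nu^{-1/40}|z(t+4\Delta)|$$
at $t=\Lambda$ and at all but a negligible set of times $t\in[\Lambda,3\Lambda/2]$.

Put $M_i=|z(\Lambda+4\Delta i)|$. Lemmas B.2(d) and B.5 give $|A_\Lambda e|\ge1/7$. The inequality at $t=\Lambda$ therefore gives $M_1\ge2=2M_0$. Integrating the inequality gives $M_{i+1}-M_i\le M_{i+2}/4$. So $M_{i+1}\ge2M_i$ implies
$$M_{i+2}\ge4(M_{i+1}-M_i)\ge2M_{i+1}.$$
Induction completes the proof. ∎

### B.5 Proofs of the Main Results

*Proof of Theorem 4.1.* By (1) and the Brownian bridge property, $f_t=f(X_t,t)$ is a square-integrable martingale for $0<t<1$. Itô's formula gives $df_t=\sqrt\epsilon\,\nabla f\,dW_t$. The integral in the theorem therefore equals $\mathbb E|f_t-f_s|^2/\epsilon$.

Since $f_s$ is the best predictor of $f_t$ at time $s$, equation (1) and Jensen's inequality give
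$$\mathbb E|f_t-f_s|^2\le\mathbb E\Big|f_t-\frac{X_s-X_0}s\Big|^2\le\mathbb E\Big|\frac{X_1-X_t}{1-t}-\frac{X_s-X_0}s\Big|^2=\epsilon D\Big(\frac1s+\frac1{1-t}\Big).$$
The last equality holds because the endpoints cancel, leaving a functional of a standard Brownian bridge.

Also $\mathbb E|f_t|^2$ is nondecreasing, so $\mathbb E|f_t-f_s|^2\le\mathbb E|f_t|^2\le2\epsilon\mathcal L^*/(1-t)$. The Jacobian bound follows from $\log^+\|J_{s,t}\|\le\int_s^t\|\nabla f\|$ and Cauchy–Schwarz. ∎

*Proof of Theorem 4.2.* Take the largest integer $\Lambda$ with $nb\le D$, and pad $V$ with zeros. Since $nb\sim\Lambda^2\nu^{43}$, we have $\Lambda\ge\sqrt D/\log^{O(1)}D$. Also $|U|^2=2\Lambda n/3\le D$.

By Markov's inequality, Proposition B.1 holds with conditional probability $1-o(1)$ for a set of disorders of probability $1-o(1)$. Fix one of them. By (3), $\|J_{0,1}\|\ge|z(4\Lambda)|/2\ge e^{3\alpha_D}$ for a large enough $C$. ∎

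*Proof of Corollary 4.3.* The upper bound is Theorem 4.1. For the lower bound, take the process of Theorem 4.2 in dimension $d$, on the longer interval $[-1/2,3/2]$. By Appendix A it is a bridge. Its relative entropy is $O(d)$, because $|f(x,t)|\le6\sqrt d+2|x|$.

Rescale time to $[0,1]$, which sends the original $[0,1]$ to $[1/4,3/4]$. Then dilate space to obtain the given $\epsilon$. Neither step changes the Jacobian or the relative entropy. Choose $d=\lfloor ck\rfloor$ for a small absolute constant $c$, and fill the other coordinates with driftless Brownian motion. ∎

*Proof of Theorem 4.4.* The integrand in (4) is bounded, so $\mathbb EG=0$.

**Part 1.** Let $S=\int_0^1\|\nabla f\|_{HS}^2dt$. Theorem 4.1, rescaled to the interval $[-1/2,3/2]$, gives $\mathbb ES\le4D$. On the event $S\le u^2D$, the total quadratic variation in (4) is at most $u^2De^{2u\sqrt D}$. Stopping and Chebyshev's inequality give
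$$\mathbb P\big(|G|>e^{3u\sqrt D}\big)\le4/u^2+u^2De^{-4u\sqrt D}\le5/u^2 .$$

**Part 2.** We first show that the drift is almost linear on $[4/5,1]$, which corresponds to $\tau\in[3\Lambda,4\Lambda]$.

Estimate the state of block $j$ by a sample from $\mu_j$ with $r=0$. As in Lemma B.2(d), a true label has log-weight at least $\Lambda/4$ w.o.p. at these times. The false labels have expected total weight $\rho$. So the error probability on $\{c_j\neq0\}$ is negligible. On $\{c_j=0\}$ it equals
$$\mathbb E[\mu_j(0)(1-\mu_j(0))]=\mathbb E[\mu_j(0)1_{\{c_j\ne0\}}],$$
which is also negligible.

Hence $\|A_\tau\|$ is at most $1/b$ plus a term with negligible second moment. Since $\tau'(t)\le6\Lambda=o(b)$,
$$\mathbb E\int_{4/5}^1\big(\tau'(t)\|A_{\tau(t)}\|\big)^2dt=o(1).$$
Choose the disorder in Theorem 4.2 so that this also holds conditionally on it.

Put $z_1=z(3\Lambda)$. By (3) and Grönwall's inequality,
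$$|z_1|^{-2}\int_{4/5}^1|\partial_tJ_{0,t}e+z_1/2|^2dt\to0\quad\text{in probability}.$$
The vector $e$ is a function of $X_0$, so (4) gives
$$e\cdot G=F+\tfrac12\,z_1\cdot(W_1-W_{4/5})+o_{\mathbb P}(|z_1|),$$
where $F$ and $z_1$ are known at time $4/5$. Conditionally on the past at that time, the middle term is Gaussian with variance $|z_1|^2/20$.

Since $|z_1|\ge e^{3\alpha_D}$ with probability $1-o(1)$, we conclude that
$$\sup_{v\in\mathbb R^D}\mathbb P\big(|G+v|<e^{2\alpha_D}\big)=o(1).$$
Condition on the other $B-1$ signals and take $v$ to be their sum. ∎
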